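# On the Power of Short Pre-training in RL: Four Episodes per Task Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on a distribution over $C$ MDPs can reduce the regret of $K$ fine-tuning episodes to $\tilde O(\sqrt{CK})$, whatever the size of the state-action space. The known algorithm achieves this by solving every training task. We ask how many episodes per training task such a guarantee needs, and show that the answer is exactly four. With one episode, the worst-case regret is linear even for $C=2$. With two or three it is $\tilde\Theta(\min\{K,C\sqrt K\})$. With four or more it is $\tilde\Theta(\min\{K,\sqrt{CK}\})$. Our algorithm uses polynomially many tasks, assumes no separation between them, and does not know $C$. It succeeds even though four episodes may reveal neither the tasks nor a short list of good policies. The main tool is a new regret bound for Thompson sampling in terms of the dimension spanned by pairwise products of policy values.

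## 1 Introduction

In many applications of reinforcement learning (RL), training tasks are plentiful but brief. A service may meet millions of users a few times each, and hope to use this experience with a new user who stays for a long time.

Ye, Chen, Wang and Du (2023) formalized pre-training as follows. The agent trains on MDPs drawn from an unknown distribution $\mathbb D$, then fine-tunes for $K$ episodes on a fresh draw. Their Policy Collection-Elimination (PCE) algorithm has regret $O(\sqrt{CK}\log K+C)$ when $C$ tasks carry all but $K^{-1/2}$ of the mass. This bound is nearly optimal and does not involve the numbers of states and actions. However, PCE solves each training task to accuracy $K^{-1/2}$, so it spends at least order $K$ episodes in each.

Long visits seem hard to avoid. Playing $m$ episodes per task reveals only the moments of $\mathbb D$ up to order $m$, and identifying a mixture of $C$ components can require order $2C-1$. This leads to our question: *how many episodes per training task are needed to obtain the full benefit of pre-training?*

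**Main contributions.**

- We determine the optimal regret, in the worst case over the size of the MDPs, for every per-task budget $m$. The rates below are capped at $K$ and are tight up to a factor $O(\sqrt{\log K})$. The lower bounds allow any number of training tasks, while the upper bounds use polynomially many.

| Episodes per training task | Optimal test regret |
|---|---|
| $m=1$ | $K$ |
| $m=2,3$ | $C\sqrt K$ |
| $m\ge4$ | $\sqrt{CK}$ |

- We introduce the *quadratic rank* of a class of tasks, and prove that rank $n$ permits regret $O(\sqrt{nK\log K})$. Up to logarithms, this one bound contains both the $\sqrt{CK}$ rate for $C$ known models and the $d\sqrt K$ rate for linear bandits.

- We extend the upper bound to countably many tasks when the mass outside $C$ tasks is polynomially small. We also prove that the tail level $K^{-1/2}$ tolerated by PCE is out of reach for every constant $m$.

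Our results are statistical. We make no claim of computational efficiency.

## 2 Related Works

**Pre-training and Multi-task RL.** The closest work is Ye et al. (2023). For finitely supported distributions, we reduce their per-task budget from at least order $K$ to four, and also save a factor $\sqrt{\log K}$ in regret. Brunskill and Li (2013) and Mutti and Tamar (2024) study finitely many tasks under separation conditions. Aliakbarpour et al. (2024) ask how few samples per task suffice for supervised representation learning.

**Mixtures and Latent Bandits.** Vandermeulen and Scott (2019) show that $2C-1$ samples per group are necessary and sufficient to identify a general $C$-component mixture. Third moments suffice for linearly independent tasks, which Azar et al. (2013) use for transfer in bandits. Kwon et al. (2022) combine subspace estimation with moment matching in latent bandits. Their benchmark is the best policy for an interaction as short as those seen in training.

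Kong et al. (2020) and Kausik et al. (2024) learn a task subspace from second moments. The latter then obtain a linear-bandit rate at test time. Our two-episode bound follows this idea. Our results show that it cannot be improved with three episodes and can be with four.

**Information-theoretic Regret Analysis.** We build on the information ratio of Russo and Van Roy (2016), which Dong and Van Roy (2018) sharpened to give $O(d\sqrt{K\log K})$ for linear bandits. Potentials other than entropy appear in Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020). We pass from Bayesian to worst-case regret by duality, as in Bubeck et al. (2015). To our knowledge, the log-determinant of the posterior fourth moments and the resulting regret bound are new.

## 3 Preliminary and Framework

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The Bernoulli relative entropy is $\mathrm{kl}$. Throughout, $K\ge4$.

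### 3.1 Episodic MDPs

All tasks share $S$ states, $A$ actions, a horizon $H$ and an initial state $s_1$. A task $M$ has transitions $P_{M,h}$ and mean rewards $r_{M,h}$. Rewards lie in $[0,1]$, and the total reward of an episode is at most $1$ almost surely. (Ye et al. bound the total mean and allow subgaussian noise.) Let $\mathbb M$ be the set of all such tasks.

Let $\Pi$ be the finite set of deterministic Markov policies. We write $V^\pi_M$ for the value of $\pi$, $V^\pi_{M,h}(s)$ for its value from state $s$ at step $h$, and $\pi^*(M)\in\Pi$ for an optimal policy. Let $d^\pi_{h,s}(M)$ be the probability that $\pi$ is in state $s$ at step $h$. We add a symbol $0$ with $V^0_M=1$, and set $\Pi_0=\Pi\cup\{0\}$.

### 3.2 Pre-training with a Per-task Budget

An *$m$-episode learner* knows $S,A,H,K$. It draws a number $N$ of its choice of i.i.d. tasks from $\mathbb D$. It plays at most $m$ episodes in each, adaptively and in any order, and observes the trajectories. It then plays policies $\pi_1,\dots,\pi_K$ in a fresh task $M^*\sim\mathbb D$. Its regret is
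$$\mathrm{Reg}_K(\mathbb D)=\mathbb E\sum_{k=1}^K\Big(V_{M^*}^{\pi^*(M^*)}-V_{M^*}^{\pi_k}\Big).$$
The best guarantee that does not depend on the size of the MDPs is
$$\mathcal R_m(C,K)=\sup_{S,A,H}\ \inf_{m\text{-episode learners}}\ \sup_{|\mathrm{supp}\,\mathbb D|\le C}\mathrm{Reg}_K(\mathbb D).$$

Our test-stage algorithms use only *bit feedback*. After an episode with total reward $g$, they draw a $\mathrm{Bernoulli}(g)$ bit and discard everything else. Under policy $\pi$, this bit has mean $V^\pi_{M^*}$.

## 4 Results for Finitely Many Tasks

### 4.1 Hardness with at Most Three Episodes

**Theorem 4.1.** *For every $C\ge2$,*
$$\mathcal R_1(C,K)\ge \frac K8,\qquad \mathcal R_2(C,K)\ge\mathcal R_3(C,K)\ge\frac1{64}\min\{K,C\sqrt K\}.$$

The proof is in Appendix A. For the second bound, we use a linear bandit with arms and parameters in $\{\pm1\}^d$. A three-wise independent distribution on this cube needs only $2d$ atoms. After a random change of signs, three episodes per task reveal nothing about it. The agent then faces the whole cube at test time.

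This instance has $2^d$ actions. A large action set is natural here, since a $d$-dimensional linear bandit with $A$ arms admits regret $O(\sqrt{dK\log A})$. The theorem concerns bounds that are free of $S,A,H$. If the test stage sees only total rewards, as in PCE, then the same lower bound holds with $S\le C$ and $A=H=2$.

### 4.2 Improvement with Four Episodes

A fourth episode does not make it possible to collect good policies. There are four-wise independent distributions on $\{\pm1\}^d$ with $C=O(d^2)$ atoms (Alon et al., 1986). For these, any pre-trained list that contains a $1/8$-optimal policy with probability $1/2$ must have $2^{\Omega(\sqrt C)}$ entries (Appendix A).

What fourth moments do reveal is the set of quadratic equations satisfied by the tasks. A quadratic polynomial $q$ in the policy values vanishes on the support of $\mathbb D$ exactly when $\mathbb E_{\mathbb D}\,q^2=0$. These equations may have many spurious solutions. On the whole solution set, however, quadratic polynomials span at most $C$ dimensions. We show that this property alone controls regret.

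**Definition 4.2.** For nonempty $\Theta\subseteq\mathbb M$, the *quadratic rank* $\mathrm{qr}_\epsilon(\Theta)$ is the least dimension of a linear space $W$ of functions on $\Theta$ with the following property. For all $\pi,\pi'\in\Pi_0$, the function $M\mapsto V^\pi_MV^{\pi'}_M$ is uniformly within $\epsilon$ of a member of $W$.

A set of $C$ tasks has quadratic rank at most $C$. A $d$-dimensional linear bandit has quadratic rank at most $\binom{d+2}2$.

**Theorem 4.3.** *Suppose $\mathrm{qr}_{K^{-5}}(\Theta)\le n$. For every finitely supported prior on $\Theta$, Thompson sampling with bit feedback has Bayesian regret at most*
$$4\sqrt{nK\log K}+7.$$
*Moreover, some randomized bit-feedback algorithm has expected regret at most this quantity on every $M\in\Theta$.*

The usual bound, $\sqrt{\text{dimension}\times\text{entropy}\times K}$, is too weak for this purpose. A class of quadratic rank $O(n)$ can have linear dimension $n$ and $2^{\sqrt n}$ optimal policies, for which that bound gives $n^{3/4}\sqrt K$.

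We sketch the idea and defer the proof to Appendix B. Let $e(M)$ be an orthonormal basis of the policy values under the posterior, and let $f_\pi$ be the centered value of $\pi$. We bound the squared one-step regret by the weighted variance $\mathbb E[f_\pi^2|e|^2]$, with no dimension factor. Every coordinate of $f_\pi e$ is quadratic. As a result, this weighted variance is controlled by the expected decrease in the log-determinant of the posterior Gram matrix of $W$. The total decrease is $O(n\log K)$.

#### 4.2.1 Algorithm

There are exponentially many policies, so we cannot estimate all of their joint moments separately. We instead grow a list $\Psi\subseteq\Pi$ of probing policies.

Given $\Psi$, let $x(M)$ be the vector consisting of the constant $1$ and, for all $\rho\in\Psi$ and all $h,s,a,s'$, the numbers
$$d^\rho_{h,s}(M),\qquad d^\rho_{h,s}(M)\,r_{M,h}(s,a),\qquad d^\rho_{h,s}(M)\,P_{M,h}(s'|s,a)\quad(h<H).$$
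Each coordinate is the mean of a bit obtained from one episode: follow $\rho$ until step $h$, play $a$, and round the reward at random. A product of $j$ coordinates is therefore the mean of a bit obtained from $j$ episodes in the same task.

Set
$$\epsilon=K^{-5},\qquad\beta=\frac{\epsilon}{16KS^2H^2},\qquad\eta=\frac{\beta^2}2.$$
Let $T$ be the least positive integer with $T>KSH\log_2(1+T/\beta^2)$. Put $p=4TS^2AH$ and $L=\lceil p^4\eta^{-2}\log(4Kp^4)\rceil$.

For $z=x$ or $z=x\otimes x$, the routine $\mathrm{Fit}(z)$ forms a symmetric estimate $\hat\Sigma$ of $\mathbb E_{\mathbb D}[zz^\top]$, using $L$ fresh tasks per entry. It returns
$$\{M\in\mathbb M:\ z(M)z(M)^\top\preceq K^2(\hat\Sigma+\eta I)\}.$$
Thus $\mathrm{Fit}(x)$ uses two episodes per task, and $\mathrm{Fit}(x\otimes x)$ uses four.

We call $\pi$ *explained on $\Theta$* if some vector $c$ with $|c|\le\sqrt{SH}$ satisfies $|V^\pi_M-c\cdot x(M)|\le\epsilon/4$ for all $M\in\Theta$.

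> **Algorithm 1: Moment Collection with Minimax Fine-tuning**, for $m\in\{2,4\}$
>
> **Pre-training Stage**
> 1. Start with $\Psi=\emptyset$.
> 2. Compute $\Theta_2=\mathrm{Fit}(x)$.
> 3. If $|\Psi|<T$ and some $\pi\in\Pi$ is not explained on $\Theta_2$, append $\pi$ to $\Psi$ and return to step 2.
> 4. If $m=4$, compute $\Theta_4=\Theta_2\cap\mathrm{Fit}(x\otimes x)$.
>
> **Test Stage**
>
> Run a randomized bit-feedback algorithm that minimizes worst-case expected regret over $\Theta_m$. If $\Theta_m$ is empty, play arbitrarily.

#### 4.2.2 Regret Upper Bound

**Theorem 4.4.** *Algorithm 1 uses at most $N=2p^4L=\mathrm{poly}(S,A,H,K)$ training tasks. For every $\mathbb D$ supported on at most $C$ tasks,*
$$\mathrm{Reg}_K(\mathbb D)\le\begin{cases}4C\sqrt{K\log K}+9,&m=2,\\[2pt] 4\sqrt{CK\log K}+9,&m=4.\end{cases}$$

The proof is in Appendix C. The tasks may be arbitrarily close or linearly dependent, and their weights are arbitrary. The regret has no dependence on $S,A,H$, even logarithmically. The polynomial $N$ has high degree, which we have not optimized.

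#### 4.2.3 Regret Lower Bound

Longer visits cannot improve this rate beyond the logarithm. The following is the classical bandit bound (Auer et al., 2002), which Ye et al. also use. Appendix A includes a proof for our reward model.

**Proposition 4.5.** *For all $m\ge1$ and $C\ge2$, $\ \mathcal R_m(C,K)\ge\frac1{32}\min\{K,\sqrt{CK}\}$.*

Theorems 4.1 and 4.4 and Proposition 4.5 together establish the table in Section 1.

## 5 Results for Countably Many Tasks

Let $\mathcal C_\delta(\mathbb D)$ be the size of the smallest set of tasks with mass at least $1-\delta$. The complexity measure of Ye et al. is the case $\delta=K^{-1/2}$.

**Corollary 5.1.** *Let $\delta_0=1/(K(N+1))$, with $N$ as in Theorem 4.4. For every countably supported $\mathbb D$, Algorithm 1 with $m=4$ satisfies*
$$\mathrm{Reg}_K(\mathbb D)\le4\sqrt{\mathcal C_{\delta_0}(\mathbb D)\,K\log K}+10.$$

For geometrically decaying weights, $\mathcal C_{\delta_0}(\mathbb D)=O(\log(SAHK))$. The next result shows that some reduction of the tail level is unavoidable.

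**Proposition 5.2.** *For every $m$ there is $c_m>0$ with the following property. For every $\delta\in(0,1/2]$ and every $m$-episode learner for bandits with $2K$ arms, some finitely supported $\mathbb D$ has $\mathcal C_\delta(\mathbb D)\le2$ and $\mathrm{Reg}_K(\mathbb D)\ge c_m\sqrt\delta\,K$.*

At $\delta=K^{-1/2}$, this lower bound is $c_mK^{3/4}$, whereas PCE achieves $\tilde O(\sqrt K)$. Long visits therefore provide robustness to rare tasks, which can otherwise mask the moments of common ones. Both results are proved in Appendix D.

## 6 Conclusion and Future Work

For a distribution over $C$ tasks, four episodes per training task achieve the optimal size-independent regret up to a logarithm, and three do not. The agent only needs to learn the quadratic equations that the tasks satisfy.

Several questions remain. We do not know whether the test stage can be made efficient, or whether the factor $\sqrt{\log K}$ is necessary. The optimal number of training tasks and the largest tail mass that four episodes can tolerate are also open.

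## References

- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS 2020.
- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman. Metalearning with very few samples per task. COLT 2024.
- Alon, Babai, Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- Azar, Lazaric, Brunskill. Sequential transfer in multi-armed bandit with finite set of models. NeurIPS 2013.
- Brunskill, Li. Sample complexity of multi-task reinforcement learning. UAI 2013.
- Bubeck, Dekel, Koren, Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT 2015.
- Bubeck, Sellke. First-order Bayesian regret analysis of Thompson sampling. ALT 2020.
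- Dong, Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS 2018.
- Kausik, Tan, Tewari. Leveraging offline data in linear latent contextual bandits. arXiv:2405.17324, 2024.
- Kong, Somani, Song, Kakade, Oh. Meta-learning for mixed linear regression. ICML 2020.
- Kwon, Efroni, Caramanis, Mannor. Tractable optimality in episodic latent MABs. NeurIPS 2022.
- Lattimore, Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT 2019.
- Lattimore, Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Mutti, Tamar. Test-time regret minimization in meta reinforcement learning. ICML 2024.
- Russo, Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Vandermeulen, Scott. An operator theoretic approach to nonparametric mixture models. Ann. Statist., 2019.
- Ye, Chen, Wang, Du. On the power of pre-training for generalization in RL: Provable benefits and hardness. ICML 2023.

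## A Omitted proofs for Theorem 4.1 and Proposition 4.5

We use Bernoulli bandits ($S=H=1$), identified with their mean vectors $\theta$.

**Lemma A.1.** *If two distributions of $\theta$ have the same mixed moments up to degree $m$, then the pre-training transcript of any $m$-episode learner has the same law under both.*

*Proof.* Fix the learner's random seed. Given the tasks, the probability of a feasible transcript is a product over tasks. Each task contributes at most $m$ factors of the form $\theta(a)$ or $1-\theta(a)$. The tasks are independent, so the expectation of this product depends only on moments of degree at most $m$. ∎

**Lemma A.2.** *Let there be $2K$ arms, and let $j$ be a uniform arm independent of the pre-training transcript. If the test task has mean $\frac12+\gamma$ at $j$ and $\frac12$ elsewhere, with $\gamma>0$, then the expected regret is at least $\gamma K/2$.*

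*Proof.* Until $j$ is pulled, the interaction can be coupled with one in which all means are $\frac12$. That interaction uses at most $K$ arms and is independent of $j$. So with probability at least $1/2$, arm $j$ is never pulled. ∎

**One episode.** Let $\mathbb D_j$ be uniform on the two tasks with mean $0$ or $1$ at arm $j$ and $\frac12$ elsewhere. Its first moments do not depend on $j$. Draw $j$ uniformly. By Lemma A.1, $j$ is independent of the transcript. The test task has mean $1$ at $j$ with probability $1/2$, so Lemma A.2 gives average regret at least $K/8$.

**Three episodes.** Let $d=2^k$ be the largest power of two with $2d\le C$, so that $d>C/4$. Let $\Delta=\min\{1/4,\ d/(8\sqrt K)\}$. For arms $a\in\{\pm1\}^d$ and parameters $z\in\{\pm1\}^d$, set
$$\theta_z(a)=\tfrac12+\tfrac\Delta d\,a\cdot z\ \in[\tfrac14,\tfrac34].$$
Index the coordinates by $i\in\mathbb F_2^k$. For $\sigma\in\{\pm1\}^d$, let $\mathbb D_\sigma$ be the law of $\theta_z$ when
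$$z_i=\sigma_i(-1)^{b+u\cdot i},\qquad (b,u)\text{ uniform in }\mathbb F_2^{k+1}.$$
This distribution has $2d\le C$ atoms.

Any set of at most three distinct vectors $(1,i)$ is linearly independent over $\mathbb F_2$. The corresponding coordinates of $z$ are therefore independent uniform signs. Hence the moments of $\mathbb D_\sigma$ up to degree three do not depend on $\sigma$. Draw $\sigma$ uniformly. By Lemma A.1, the test parameter $z$ is uniform on the cube and independent of the transcript.

We finish with the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Flipping $z_i$ changes each mean by $2\Delta/d$. Since $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, the relative entropy between the two test histories is at most
$$K\cdot\tfrac{16}3\,(2\Delta/d)^2\le\tfrac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Thus $\Pr(a_{t,i}\ne z_i)\ge1/4$ for every episode $t$ and coordinate $i$. Each wrong coordinate costs $2\Delta/d$, so the average regret is at least
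$$\Delta K/2\ \ge\ \tfrac1{64}\min\{K,C\sqrt K\}.$$
This proves Theorem 4.1. ∎

**Small MDPs with total-reward feedback.** Let the first step move to a uniform state $i$ among $d$ states, with no reward. There, action $a_i\in\{\pm1\}$ earns a $\mathrm{Bernoulli}(\frac12+\Delta a_iz_i)$ reward. The likelihood of an episode is affine in $z$, so the proof of Lemma A.1 still applies. A test stage that deploys Markov policies and sees only total rewards faces the bandit above.

**Policy lists.** In the same bandit, take $\Delta=1/4$ and apply a uniform sign change to a four-wise independent distribution. The test parameter is then uniform and independent of any four-episode transcript. A fixed arm $a$ is $1/8$-optimal only if $a\cdot z\ge d/2$. By Hoeffding's inequality, this has probability at most $e^{-d/8}$. A list that succeeds with probability $1/2$ therefore needs at least $e^{d/8}/2$ entries.

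**Proof of Proposition 4.5.** Take $C$ arms and $\Delta=\frac18\min\{1,\sqrt{C/K}\}$. Let $\mathbb D$ be uniform over the $C$ tasks in which one arm $j$ has mean $\frac12+\Delta$ and the others have mean $\frac12$. The test task is independent of the training data.

Let $T_j$ count the test pulls of arm $j$, and let $\mathbb E_0$ refer to the test task with all means $\frac12$. Pinsker's inequality and $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$ give
$$\mathbb E_jT_j\le\mathbb E_0T_j+K\Delta\sqrt{2\,\mathbb E_0T_j}.$$
The average of the right side over $j$ is at most $K/C+K\Delta\sqrt{2K/C}\le3K/4$. The regret is therefore at least $\Delta K/4$. ∎

## B Omitted proof for Theorem 4.3

The bound is trivial if $n>K$, so assume $n\le K$. Let $\epsilon=K^{-5}$. We regard each $V^\pi$ as a function on $\Theta$.

### B.1 Notations

Every finite family of vectors contains a basis of its span in which all members of the family have coefficients in $[-1,1]$. To see this, choose a basis of maximal absolute determinant and apply Cramer's rule (Awerbuch and Kleinberg, 2008).

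Fix approximants $w_{\pi,\pi'}\in W$ as in Definition 4.2. Applying this fact to all of them gives a vector of functions $\psi=(\psi_1,\dots,\psi_{n'})$, with $n'\le n$ and $|\psi_i|\le2$. Suppose $g$ is a linear combination of the products $V^\pi V^{\pi'}$ whose coefficients have absolute sum at most $\ell$. Then some vector $c(g)$ satisfies
$$|c(g)|\le\sqrt n\,\ell,\qquad|g-c(g)\cdot\psi|\le\ell\epsilon\quad\text{on }\Theta.\tag{1}$$

Next, apply the fact to the functions $w_{\pi,0}$, $\pi\in\Pi_0$. Let $\phi$ be the vector of the at most $n$ values $V^\pi$ that correspond to the chosen basis. Each $V^\pi$, including $V^0=1$, is within $(n+1)\epsilon$ of a combination of the coordinates of $\phi$ with coefficients in $[-1,1]$. Hence, for any $\pi$ and any $\mu\in[0,1]$, we can write
$$V^\pi-\mu=b\cdot\phi+\xi,\qquad|b|\le2\sqrt n,\qquad|\xi|\le4n\epsilon\quad\text{on }\Theta.\tag{2}$$

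Now fix an episode with posterior $\nu$, and let $M,M'$ be independent draws from $\nu$. Thompson sampling plays $\pi'=\pi^*(M')$. Put $\mu_\pi=\mathbb E_\nu V^\pi$ and $f_\pi=V^\pi-\mu_\pi$. The conditional expected regret of the episode is
$$\mathrm{reg}=\mathbb E\big[V_M^{\pi^*(M)}-V_M^{\pi'}\big]=\mathbb E\,f_{\pi'}(M').$$
Define
$$G=\mathbb E_\nu[\psi\psi^\top]+\epsilon^2I,\qquad F_\pi=\mathbb E_\nu[f_\pi\psi\psi^\top],\qquad X_\pi=G^{-1/2}F_\pi G^{-1/2}.$$

### B.2 Lemmas

**Lemma B.1.** *Let $G^+$ be the matrix $G$ after playing $\pi$ and updating the posterior. Then*
$$\mathbb E[\log\det G^+\mid\pi]\le\log\det G-2\|X_\pi\|_F^2.$$

*Proof.* Write $\mu=\mu_\pi$. If $\mu\in\{0,1\}$, then $f_\pi=0$ almost surely and there is nothing to prove.

Otherwise, Bayes' rule gives $G^+=G+F_\pi/\mu$ with probability $\mu$, and $G^+=G-F_\pi/(1-\mu)$ with probability $1-\mu$. Both matrices are positive definite, so every eigenvalue $\lambda_i$ of $X_\pi$ satisfies $0<\mu+\lambda_i<1$. The expected change in the log-determinant is
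$$\sum_i\Big[\mu\log\frac{\mu+\lambda_i}\mu+(1-\mu)\log\frac{1-\mu-\lambda_i}{1-\mu}\Big]=-\sum_i\mathrm{kl}(\mu,\mu+\lambda_i).$$
By Pinsker's inequality, this is at most $-2\sum_i\lambda_i^2$. ∎

Take an orthonormal eigenbasis of $\mathbb E_\nu[\phi\phi^\top]$, and keep the vectors $u_j$ whose eigenvalues satisfy $\sigma_j\ge K^{-4}$. Let $e$ be the vector of functions $e_j=u_j\cdot\phi/\sqrt{\sigma_j}$, so that $\mathbb E_\nu[ee^\top]=I$. Define
$$q_\pi=\big(\mathbb E_\nu[f_\pi^2\,|e|^2]\big)^{1/2}.$$

**Lemma B.2.** $\ \mathrm{reg}\le3/K+(\mathbb E\,q_{\pi'}^2)^{1/2}$.

*Proof.* The orthogonal projection in $L^2(\nu)$ onto the span of the $e_j$ is
$$(Qg)(M')=\mathbb E_M\big[g(M)\,e(M)\cdot e(M')\big].$$
Let $\phi^\perp$ be the component of $\phi$ along the discarded eigenvectors. Its coordinates are orthogonal in $L^2(\nu)$ to every $e_j$, and $\mathbb E|\phi^\perp|^2\le nK^{-4}$.

By (2), $f_\pi-Qf_\pi=b\cdot\phi^\perp+\xi-Q\xi$. Bessel's inequality gives $|Q\xi|\le4n\epsilon|e|$. So, simultaneously for all $\pi$,
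$$|f_\pi-Qf_\pi|\le2\sqrt n\,|\phi^\perp|+4n\epsilon(1+|e|).$$
Since $\mathbb E|e|^2\le n$, the right side has mean at most $2nK^{-2}+8n^{3/2}\epsilon\le3/K$.

Let $\hat e=e/|e|$, with $\hat e=0$ where $e=0$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\,(Qf_{\pi'})(M')&=\mathbb E\Big[f_{\pi'}(M)\,|e(M)|\ \big(\hat e(M)\cdot e(M')\big)\Big]\\&\le(\mathbb E\,q_{\pi'}^2)^{1/2}\ \Big(\mathbb E\big(\hat e(M)\cdot e(M')\big)^2\Big)^{1/2}.\end{aligned}$$
Here we used that $\pi'$ is independent of $M$. The last factor is at most $1$, because $\mathbb E[e(M')e(M')^\top]=I$ and $|\hat e(M)|\le1$. ∎

**Lemma B.3.** *For every $\pi$, $\ q_\pi\le4/K+\frac32\|X_\pi\|_F$.*

*Proof.* Drop the subscript $\pi$, and let $\zeta=1/K$. The functions $e_j$ and $fe_j$ are combinations of products of two values, with absolute coefficient sums at most $2\sqrt nK^2\le K^3$. Let $U$ and $Y$ be the matrices with columns $c(e_j)$ and $c(fe_j)$. By (1),
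$$|U^\top\psi-e|\le\zeta,\qquad|Y^\top\psi-fe|\le\zeta,\qquad\epsilon\|U\|_F\le\zeta,\qquad\epsilon\|Y\|_F\le\zeta.$$
Since $|f|\le1$,
$$\mathrm{tr}(U^\top FY)=\mathbb E_\nu\big[(fU^\top\psi)\cdot(Y^\top\psi)\big]\ge q^2-2\zeta q-\zeta^2\ge(q+2\zeta)(q-4\zeta).$$

For any unit vector $v$, orthonormality of the $e_j$ gives
$$|G^{1/2}Uv|^2=\mathbb E_\nu(v\cdot U^\top\psi)^2+\epsilon^2|Uv|^2\le(1+\zeta)^2+\zeta^2.$$
Similarly, $\|G^{1/2}Y\|_F^2\le(q+\zeta)^2+\zeta^2$. Therefore
$$\mathrm{tr}(U^\top FY)\le\|G^{1/2}U\|_{\rm op}\,\|X\|_F\,\|G^{1/2}Y\|_F\le(1+2\zeta)(q+2\zeta)\|X\|_F.$$
Compare the two bounds on the trace, divide by $q+2\zeta$, and use $\zeta\le1/4$. ∎

### B.3 Proof

For every posterior, $G\succeq\epsilon^2I$ and $\mathrm{tr}\,G\le n'(4+\epsilon^2)$. Thus $\log\det G$ stays in a fixed interval of length at most $n\log(1+4K^{10})\le12n\log K$.

Let $X_k$ be the matrix $X_{\pi_k}$ in episode $k$. Summing Lemma B.1 gives $\sum_k\mathbb E\|X_k\|_F^2\le6n\log K$. By Lemmas B.2 and B.3, together with the Minkowski and Cauchy–Schwarz inequalities, the Bayesian regret is at most
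$$7+\tfrac32\sqrt{6nK\log K}\ \le\ B:=7+4\sqrt{nK\log K}.$$

For the worst-case statement, note that there are finitely many deterministic bit-feedback strategies. Associate with each $M\in\Theta$ the vector of their expected regrets on $M$, and let $\mathcal V$ be the convex hull of these vectors. Each point of $\mathcal V$ comes from a finitely supported prior. Thompson sampling is a mixture of deterministic strategies, so each point of $\mathcal V$ has a coordinate at most $B$.

Hence $\mathcal V$ is disjoint from the open convex set in which all coordinates exceed $B$. A separating hyperplane gives a probability vector $w$ with $w\cdot v\le B$ for all $v\in\mathcal V$. Drawing a strategy from $w$ is the required algorithm. ∎

## C Omitted proof for Theorem 4.4

The vector $x$ has at most $p$ coordinates, and step 2 runs at most $T+1$ times. So at most $(T+1)p^2+p^4\le2p^4$ entries are estimated, using at most $2p^4L$ tasks. Since $T=O(KSH\log(KSH))$, this number is polynomial in $S,A,H,K$.

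The regret bounds are trivial for $C>K$. Assume $C\le K$, and let $M_1,\dots,M_C$ list the support of $\mathbb D$.

### C.1 Proof for the Pre-training Stage

Every estimate uses fresh tasks. By Hoeffding's inequality and a union bound, with probability at least $1-1/K$ every entry has error at most $\eta/p^2$. On this event, every estimated matrix has operator-norm error at most $\eta$. We assume this event throughout the subsection.

**Lemma C.1.** *The set $\mathrm{Fit}(z)$ contains every task of mass at least $K^{-2}$. Every $M\in\mathrm{Fit}(z)$ satisfies, for all vectors $c$,*
$$|c\cdot z(M)|\le K\max_i|c\cdot z(M_i)|+K\beta|c|.\tag{3}$$
*In particular, $z(M)$ is within distance $K\beta$ of $\mathrm{span}\{z(M_i)\}$.*

*Proof.* Let $\Sigma=\mathbb E_{\mathbb D}[zz^\top]$. Then $\Sigma\preceq\hat\Sigma+\eta I\preceq\Sigma+\beta^2I$. A task of mass at least $K^{-2}$ satisfies $zz^\top\preceq K^2\Sigma$, which gives the first claim.

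For $M\in\mathrm{Fit}(z)$ we have $(c\cdot z(M))^2\le K^2(c^\top\Sigma c+\beta^2|c|^2)$, which gives (3). Taking $c$ orthogonal to the span gives the last claim. ∎

The next lemma uses the determinant argument familiar from policy covers (see, e.g., Agarwal et al., 2020).

**Lemma C.2.** *The loop ends with every policy explained on $\Theta_2$.*

*Proof.* Define
$$u^\pi_{h,s}=\big(d^\pi_{h,s}(M_i)\big)_{i\le C},\qquad\Lambda_{h,s}=\beta^2I+\sum_{\rho\in\Psi}u^\rho_{h,s}(u^\rho_{h,s})^\top.$$
We claim that $\pi$ is explained whenever
$$(u^\pi_{h,s})^\top\Lambda_{h,s}^{-1}u^\pi_{h,s}\le1\quad\text{for all }h,s.\tag{4}$$

Fix $h,s$, omit these subscripts, and set $\alpha_\rho=(u^\rho)^\top\Lambda^{-1}u^\pi$. Then
$$u^\pi-\sum_\rho\alpha_\rho u^\rho=\beta^2\Lambda^{-1}u^\pi,\qquad|\alpha|^2+\beta^2|\Lambda^{-1}u^\pi|^2=(u^\pi)^\top\Lambda^{-1}u^\pi\le1.$$
So $|\alpha|\le1$, and the function $y_{h,s}=\sum_\rho\alpha_\rho d^\rho_{h,s}$ is within $\beta$ of $d^\pi_{h,s}$ at every $M_i$.

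Consider the errors that $y$ makes in the flow equations of $\pi$:
$$g_{1,s}=y_{1,s}-\mathbb I[s=s_1],\qquad g_{h+1,s'}=y_{h+1,s'}-\sum_sy_{h,s}P_{M,h}(s'|s,\pi_h(s))\quad(h<H).$$
Each is a linear form in $x(M)$ with coefficient norm at most $\sqrt{S+1}$. The true occupancies $d^\pi$ satisfy the flow equations exactly, so $|g_{h,s}(M_i)|\le(S+1)\beta$. By (3), $|g_{h,s}|\le4KS\beta$ on all of $\Theta_2$.

For every $M\in\mathbb M$, the Bellman equations telescope to
$$\sum_{h,s}y_{h,s}(M)\,r_{M,h}(s,\pi_h(s))-V^\pi_M=\sum_{h,s}g_{h,s}(M)\,V^\pi_{M,h}(s).$$
Since $0\le V^\pi_{M,h}\le H$, the right side has absolute value at most $4KS^2H^2\beta=\epsilon/4$ on $\Theta_2$. The sum on the left is a linear form in $x(M)$ with coefficient norm at most $\sqrt{SH}$. This proves the claim.

Every appended policy therefore violates (4). It at least doubles one of the determinants $\det\Lambda_{h,s}$ and decreases none. After $t$ policies have been appended, the bound $|u^\rho_{h,s}|^2\le C$ and the AM–GM inequality give
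$$2^t\le\prod_{h,s}\det(\Lambda_{h,s}/\beta^2)\le(1+t/\beta^2)^{CSH}.$$
Since $C\le K$, the definition of $T$ rules out $t=T$. So the loop ends because every policy is explained. ∎

**Lemma C.3.** $\ \mathrm{qr}_\epsilon(\Theta_2)\le C^2$ *and* $\mathrm{qr}_\epsilon(\Theta_4)\le C$.

*Proof.* Both sets contain the heaviest task, so they are nonempty. Let $c_\pi$ explain $\pi$, and let $c_0$ select the constant coordinate. Note that $SHK\beta\le\epsilon/16$. We also use the following fact: if two numbers in $[0,1]$ are each approximated within $\tau\le1$, then their product is approximated within $3\tau$.

Let $Q_1$ be the orthogonal projection onto $\mathrm{span}\{x(M_i)\}$. By Lemma C.1, $c_\pi\cdot Q_1x$ is within $5\epsilon/16$ of $V^\pi$ on $\Theta_2$. So $V^\pi V^{\pi'}$ is within $\epsilon$ of a quadratic form in $Q_1x$. These forms span at most $C^2$ dimensions.

Now let $z=x\otimes x$, and let $Q_2$ be the orthogonal projection onto $\mathrm{span}\{z(M_i)\}$. On $\Theta_4$, the product $V^\pi V^{\pi'}$ is within $3\epsilon/4$ of $(c_\pi\otimes c_{\pi'})\cdot z$. Since $|c_\pi\otimes c_{\pi'}|\le SH$, Lemma C.1 shows that replacing $z$ by $Q_2z$ changes this by at most $\epsilon/16$. Linear forms in $Q_2z$ span at most $C$ dimensions. ∎

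### C.2 Proof for the Test Stage

Inaccurate estimates have probability at most $1/K$, so they contribute at most $1$ to the regret. Tasks of mass below $K^{-2}$ have total mass at most $C/K^2\le1/K$, so they also contribute at most $1$.

In all other cases $M^*\in\Theta_m$, by Lemma C.1. Lemma C.3 and Theorem 4.3 then bound the conditional expected regret by $4\sqrt{nK\log K}+7$, with $n=C^2$ for $m=2$ and $n=C$ for $m=4$. ∎

## D Omitted proofs for Section 5

**Proof of Corollary 5.1.** Let $\mathbb D'$ be $\mathbb D$ conditioned on a smallest set of mass at least $1-\delta_0$. The $N$ training tasks and the test task can be coupled so that they agree under $\mathbb D$ and $\mathbb D'$, except with probability at most $(N+1)\delta_0=1/K$. The two regrets therefore differ by at most $1$. Apply Theorem 4.4 to $\mathbb D'$. ∎

**Proof of Proposition 5.2.** Write the arm means as $\frac12+f_a$. Let $\mathbb Q$ be the law under which $f_a=s\,\xi_a$, where $s$ is uniform on $\{0,\frac1{2m},\dots,\frac12\}$, each $\xi_a$ is uniform on $\{0,\frac1m,\dots,1\}$, and all these variables are independent.

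For $\gamma\in(0,1/2]$, put $\mu_0=0$ and $\mu_l=\frac12(\gamma^l+(-\gamma)^l)$ for $l\ge1$. Then $|\mu_l|\le\gamma^2$. The monomials $s^{i+l}\xi^l$, with $i,l\ge0$ and $i+l\le m$, are linearly independent on the grid. Using their dual basis, we obtain a function $w$ such that
$$\mathbb E\big[w(s,\xi)\,s^{i+l}\xi^l\big]=\mu_l\,\mathbb I[i=0],\qquad|w|\le b_m\gamma^2,$$
where $b_m\ge2$ depends only on $m$. Take $\gamma=\sqrt{\delta/b_m}$.

Define $\mathbb Q_j$ by reweighting the law of $(s,(\xi_a)_a)$ with the density $1-\frac{1-\delta}\delta w(s,\xi_j)$. This density is nonnegative, and it has mean one because $\mu_0=0$. Let $\mathbb B_j$ be uniform on the two tasks with $f_j=\pm\gamma$ and $f_a=0$ for $a\ne j$. Set
$$\mathbb D_j=(1-\delta)\mathbb B_j+\delta\,\mathbb Q_j,$$
so that $\mathcal C_\delta(\mathbb D_j)\le2$.

Let $g$ be a monomial of degree $l$ in $f_j$ and total degree $i$ in the other coordinates, with $i+l\le m$. Then
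$$\mathbb E_{\mathbb B_j}g=\mathbb I[i=0]\big(\mu_l+\mathbb I[l=0]\big),\qquad\mathbb E_{\mathbb Q_j}g=\mathbb E_{\mathbb Q}\,g-\tfrac{1-\delta}\delta\,\mu_l\,\mathbb I[i=0].$$
Hence $\mathbb E_{\mathbb D_j}g=(1-\delta)\,\mathbb I[g\equiv1]+\delta\,\mathbb E_{\mathbb Q}\,g$, which does not depend on $j$.

Draw $j$ uniformly from the $2K$ arms. By Lemma A.1, it is independent of the pre-training transcript. With probability $(1-\delta)/2\ge1/4$, the test task is drawn as the $+\gamma$ atom of $\mathbb B_j$. Lemma A.2 then gives average regret at least $\gamma K/8$. The claim follows with $c_m=1/(8\sqrt{b_m})$. ∎
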